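# Witness of unsatisfiability or a $7/8+\tilde\Omega(N^{-1/3})$ assignment for an arbitrary E3-SAT formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every clause of a 3-SAT formula has three distinct variables, a random assignment satisfies $7/8$ of the clauses on average. Gaining a constant over this fraction is NP-hard even for satisfiable formulas. We show that the Feige-Kim-Ofek witness, which was devised for random formulas, leads to a worst-case algorithm. For any such formula with $N$ variables and a sufficiently large number $M$ of clauses, put $\rho=c\max\{N^{-1/3},M^{-1/5}\}/\ln^3M$, where $c>0$ is an absolute constant. In randomized polynomial time we find either an assignment satisfying a fraction $7/8+\rho$ of the clauses, or a witness that every assignment violates at least a fraction $\rho$. For satisfiable formulas this improves the gain $\tilde\Omega(N^{-3/4})$ of Hsieh, Kothari, Pesenti and Trevisan, and passes the exponent $1/2$ that they left open. An exponent below $1/4$ would allow random formulas to be refuted below the spectral threshold. The method also gives a tradeoff between time and gain, and an algorithm for nearly satisfiable 3-XORSAT.

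## I. Introduction

The 3-satisfiability (3-SAT) problem asks whether $N$ binary variables can be set so as to satisfy $M$ given clauses. Throughout this paper each clause contains exactly three distinct variables, the version known as E3-SAT. A uniformly random assignment then satisfies $7/8$ of the clauses on average.

Random formulas of large clause density $\alpha=M/N$ are unsatisfiable, but certifying this is difficult. Spectral algorithms succeed when $\alpha>CN^{1/2}$ [1]. Feige, Kim and Ofek (FKO) proved that short witnesses exist already for $\alpha>CN^{2/5}$ [2]. Their witness treats the clauses as parity (3-XORSAT) constraints and exhibits many small contradictory subsystems. It was later extended, with logarithmic losses, to arbitrary formulas with randomly perturbed signs [3]. Wu, Zhou, Alava, Aurell and Orponen [4] asked how such witnesses can be constructed efficiently. They tested two heuristics, random sampling and focused local search, and identified lower bounds on the XORSAT ground-state energy as the central difficulty. All of these results concern formulas with some randomness.

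For worst-case formulas, Håstad showed that satisfying a fraction $7/8+\rho$ of a satisfiable formula is NP-hard for every constant $\rho>0$ [5]. The question is therefore how quickly the achievable gain $\rho$ decays with the size of the formula. Håstad and Venkatesh obtained a gain of order $M^{-1/2}$ [6]. The best published bound in terms of $N$ that we know of is $\tilde\Omega(N^{-3/4})$, due to Hsieh, Kothari, Pesenti and Trevisan [7]. (The tilde hides logarithms of the input size.) They left open whether $N^{-1/2}$ can be reached, which would match the exponent of the Khot-Naor algorithm for cubic forms [8].

Here we connect the two problems by asking whether a formula must have an efficiently constructible FKO witness *merely because no assignment does much better than a random one*. We show that it must. For every formula with $M$ sufficiently large, a randomized polynomial-time algorithm returns either such a witness or an assignment with gain

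$$\rho=c\,\frac{\max\{N^{-1/3},\,M^{-1/5}\}}{\ln^3M}.\tag{1}$$

On a satisfiable formula only the second outcome is possible.

The algorithm starts from a semidefinite relaxation and tries two Gaussian roundings. If both fail, every satisfying assignment violates very few parity constraints, and the clauses through a typical variable are spread over many partners. In that situation a small random set of seed variables controls the whole parity system. Gaussian elimination on the seeds then either nearly solves the system or finds a small contradiction.

Several ingredients come from earlier work. The separation of a clause into a quadratic part and a parity part is due to Feige [9] and is used in [2,7]. Our first rounding adapts that of Charikar and Wirth [10]. The second builds on the response to a random partial assignment used in [8,11]. Alon and Feige [12] found small linear dependencies from seeds and short cycles, and Bangachev [13] applied this to parity systems with random noise. We need the dependency to be a contradiction for adversarial signs. Seed sampling goes back to [14], and ball growing is a standard device [15]. Semidefinite programming has been combined with Gaussian elimination in other settings [16,17].

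Section II defines the witness and states the main theorem. Section III analyzes the two roundings. Section IV constructs the witness and derives two further results, and Sec. V discusses limitations.

## II. The Feige-Kim-Ofek witness

Variable $i$ has a spin $\sigma_i\in\{-1,1\}$. Clause $a$ has a set $\partial a$ of three variables and couplings $J_a^i=\pm1$, and its literal at $i$ is true when $J_a^i\sigma_i=1$. Clauses may be repeated. Let $d_i\ge1$ be the number of clauses containing $i$, so that $\sum_id_i=3M$ and $N\le3M$. We assume throughout that $M$ exceeds a sufficiently large absolute constant.

Put $b_a=\prod_{i\in\partial a}J_a^i$ and

$$g_a=\sum_{i\in\partial a}J_a^i\sigma_i-\sum_{\{i,j\}\subset\partial a}J_a^iJ_a^j\sigma_i\sigma_j,\qquad h_a=b_a\prod_{i\in\partial a}\sigma_i .$$

With $0,1,2,3$ true literals, the pair $(g_a,h_a)$ equals $(-6,-1)$, $(0,1)$, $(2,-1)$, $(0,1)$, respectively. The fraction of satisfied clauses is therefore $(7+f(\sigma))/8$, where

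$$f=\frac1M\sum_a(g_a+h_a).$$

The *parity constraint* of clause $a$ is $h_a=1$, and it implies the clause. Let $M_s(\sigma)$ count the clauses with exactly $s$ true literals. The SAT energy is $M_0$, the XORSAT energy is $M_0+M_2$, and

$$\sum_ag_a=2(M_2-3M_0)=\tfrac25(M_0+M_2)+\tfrac85(M_2-4M_0).\tag{2}$$

A *pseudo-average* is a linear functional $\langle\cdot\rangle$ on multilinear polynomials of degree at most five in the spins. Writing $\mu_i=\langle\sigma_i\rangle$ and $\Sigma_{ij}=\langle\sigma_i\sigma_j\rangle$, with $\Sigma_{ii}=1$, we require that

- $\langle1\rangle=1$;
- $\langle\varphi\rangle\ge0$ for every nonnegative function $\varphi$ of at most five spins;
- $\Sigma-\mu\mu^T$ is positive semidefinite.

These conditions define a semidefinite program of polynomial size. Its feasible set is bounded and contains a ball of inverse polynomial radius around the uniform average. We can therefore compute, in deterministic polynomial time, a pseudo-average that maximizes $\langle M_2-4M_0\rangle$ up to an additive error of one. Fix it and put $U=\langle M_2-4M_0\rangle+1$. Evaluation at a configuration is a pseudo-average, so

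$$M_2(\sigma)-4M_0(\sigma)\le U\quad\text{for every }\sigma.\tag{3}$$

The number $U$ takes the place of the eigenvalue bound on $M_2$ used in [2,4].

A subformula is *contradictory* if its parity constraints have no common solution. An *FKO witness* is a family of $t>U$ contradictory subformulas, no two of which share a clause. Such a family forces $M_0+M_2\ge t$, and (3) then gives

$$M_0(\sigma)\ge(t-U)/5\quad\text{for every }\sigma.\tag{4}$$

A witness is checked in deterministic polynomial time by computing $U$ and performing Gaussian elimination.

**Theorem 1.** *There is an absolute constant $c>0$ such that, with $\rho$ given by (1), the following holds. For every E3-SAT formula with $M$ sufficiently large, a randomized polynomial-time algorithm finds, with probability at least $0.9$, either*

*(a) a configuration satisfying at least $(7/8+\rho)M$ clauses, or*

*(b) an FKO witness with $t\ge U+5\rho M$, which proves that every configuration violates at least $\rho M$ clauses.*

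Both outputs can be checked, so repetition makes the failure probability exponentially small. In the proof we fix

$$\varepsilon=10^{-3},\qquad\gamma=\frac1{100\ln M}.$$

## III. Existence of a large spread subformula

Call a set $G$ of clauses *$\lambda$-spread* if, for all $i\ne k$, at most $\lambda^2d_i$ clauses of $G$ contain both $i$ and $k$. The degrees $d_i$ always refer to the whole formula, so subsets of a spread set are spread.

**Proposition 1.** *Let $1/M\le\rho\le c_0/\ln^3M$, where $c_0$ is a small absolute constant, and put $\lambda=10^7\rho/\gamma^3$. Suppose $U>-5\rho M$. With probability at least $0.99$, a randomized polynomial-time algorithm either finds $\sigma$ with $f(\sigma)\ge8\rho$, or verifies that*

$$U\le56\rho M/\gamma\tag{5}$$

*and finds a $\lambda$-spread set $G_0$ of at least $(1-2\varepsilon)M$ clauses.*

The proof occupies this section.

### A. From real vectors to configurations

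Put $\kappa=8\ln M$, and write $\|X\|_\kappa=(\mathbb E|X|^\kappa)^{1/\kappa}$. Call a random vector $u\in\mathbb R^N$ *admissible* if $\|u_i\|_\kappa\le1/e$ for all $i$.

Given a sample of $u$, replace it by zero if it lies outside $[-1,1]^N$. Then draw independent spins with means $u_i$. By Markov's inequality, the replacement has probability at most $Ne^{-\kappa}\le3M^{-7}$. The polynomial $f$ is multilinear, $f(0)=0$, and $\|f(u)\|_2\le7$ by Hölder's inequality. Hence

$$|\mathbb Ef(\sigma)-\mathbb Ef(u)|\le7(3M^{-7})^{1/2}\le\rho .$$

If $\mathbb Ef(u)\ge10\rho$, then $\mathbb Ef(\sigma)\ge9\rho$. Since $f(\sigma)\le1$, the event $f(\sigma)\ge8\rho$ has probability at least $\rho$. Thus $M^2$ samples produce it with probability at least $1-e^{-M}$.

We apply this to two vectors built from Gaussians, which it suffices to sample to polynomially many digits. Their admissibility follows from hypercontractivity: a polynomial $P$ of degree at most $d$ in jointly Gaussian variables satisfies $\|P\|_\kappa\le\kappa^{d/2}\|P\|_2$ for $\kappa\ge2$ [18].

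It remains to prove the second alternative of Proposition 1 when both vectors have $\mathbb Ef(u)<10\rho$.

### B. The first rounding

Define

$$\eta_a=\tfrac12\langle1-h_a\rangle,\qquad\pi_a=\sum_{i\in\partial a}\mu_i^2,$$

and let $\eta$ and $\Pi$ be their averages over the clauses. In particular $\eta M=\langle M_0+M_2\rangle$. For $\partial a=\{i,j,k\}$, positivity gives

$$|b_a\Sigma_{jk}-\mu_i|=|\langle\sigma_i(h_a-1)\rangle|\le2\eta_a.\tag{6}$$

Let $u$ be Gaussian with mean $\gamma\mu$ and covariance $\gamma\Sigma-\gamma^2\mu\mu^T\succeq0$. It is admissible because $\|u_i\|_\kappa\le\sqrt{\kappa\gamma}<1/e$.

The first and second moments of $u$ are $\gamma\mu$ and $\gamma\Sigma$. They carry the same factor, so $\mathbb Eg_a(u)=\gamma\langle g_a\rangle$. Since $\langle M_2-4M_0\rangle=U-1\ge-6\rho M$, Eq. (2) yields

$$\frac1M\sum_a\mathbb Eg_a(u)\ge\gamma\left(\tfrac25\eta-10\rho\right).$$

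For the cubic terms, use the Gaussian moment formula, Eq. (6), and $|\mu_i\mu_j\mu_k|\le\pi_a/3$:

$$\begin{aligned}\mathbb Eh_a(u)&=\gamma^2b_a(\mu_i\Sigma_{jk}+\mu_j\Sigma_{ik}+\mu_k\Sigma_{ij})-2\gamma^3b_a\mu_i\mu_j\mu_k\\&\ge\gamma^2(\pi_a-6\eta_a)-\tfrac23\gamma^3\pi_a .\end{aligned}$$

Adding the two estimates gives $\mathbb Ef(u)\ge\gamma\eta/5+\gamma^2\Pi/2-10\gamma\rho$. The assumption $\mathbb Ef(u)<10\rho$ therefore implies

$$\eta\le55\rho/\gamma,\qquad\Pi\le22\rho/\gamma^2.\tag{7}$$

As $U\le\eta M+1$, this proves (5).

### C. The second rounding

Call a clause *tight* if $\eta_a\le\gamma$. By (7), the fraction of clauses that are not tight is at most $55\rho/\gamma^2\le\varepsilon$. For $i\ne k$, let $w_{ik}$ count the tight clauses containing both variables, and put $w_{ii}=0$.

Consider tight clauses with $\partial a=\{i,j,k\}$ and $\partial a'=\{i',j',k\}$. They may share further variables or be equal. Together they involve at most five spins, and $1-h_ah_{a'}\le(1-h_a)+(1-h_{a'})$. Therefore

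$$|b_ab_{a'}\Sigma_{jj'}-\Sigma_{ii'}|=|\langle\sigma_i\sigma_{i'}(h_ah_{a'}-1)\rangle|\le4\gamma.\tag{8}$$

Choose an odd integer $p$ between $8\ln M$ and $10\ln M$, and put $Y_{jj'}=(\Sigma_{jj'})^p$. This matrix has unit diagonal and is positive semidefinite by the Schur product theorem. Let $y$ and $z$ be independent centered Gaussian vectors with covariances $Y$ and $I$. Define

$$X_i=\sum_{\substack{a\text{ tight}\\\partial a=\{i,j,k\}}}b_a(y_jz_k+y_kz_j),\qquad v_i=\|X_i\|_2,\qquad x_i=X_i/v_i,$$

where each tight clause through $i$ is counted once, and $x_i=0$ if $v_i=0$. Our second vector is

$$u=\gamma(x+y+z).$$

It is admissible because $\|u_i\|_\kappa\le3\gamma\kappa<1/e$.

*Covariances.* We have

$$\mathbb EX_iX_{i'}=\sum_k\sum_{a,a'}b_ab_{a'}Y_{jj'}.\tag{9}$$

The inner sum has $w_{ik}w_{i'k}$ terms, one for each pair of tight clauses with $\partial a=\{i,j,k\}$ and $\partial a'=\{i',j',k\}$.

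For $i=i'$, Eq. (8) and the oddness of $p$ show that each term is at least $(1-4\gamma)^p\ge1/2$. Thus

$$v_i^2\ge\tfrac12\sum_kw_{ik}^2.\tag{10}$$

If $|\Sigma_{ii'}|\le1/2$, Eq. (8) bounds each term in absolute value by $(3/4)^p\le M^{-2}$. Cauchy-Schwarz and (10) then give

$$|\mathbb Ex_ix_{i'}|\le2M^{-2}\quad\text{whenever }|\Sigma_{ii'}|\le1/2.\tag{11}$$

*Terms of degree one and two.* The law of $(x,y,z)$ is invariant under reversing the signs of $x$ and $y$ together, and also of $x$ and $z$ together. Hence $\mathbb Eu_i=0$, and for $i\ne j$,

$$\mathbb Eu_iu_j=\gamma^2(\mathbb Ex_ix_j+Y_{ij}).$$

It follows that $\mathbb Eg_a(u)\ge-6\gamma^2$ for every clause. If all three pairs in $\partial a$ have $|\Sigma_{jk}|\le1/2$, then (11) improves this to $\mathbb Eg_a(u)\ge-M^{-2}$.

A tight clause with some $|\Sigma_{jk}|>1/2$ has $\pi_a\ge1/16$ by (6). The improved bound therefore fails for at most a fraction $\eta/\gamma+16\Pi\le407\rho/\gamma^2$ of the clauses. Consequently

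$$\frac1M\sum_a\mathbb Eg_a(u)\ge-2443\rho.\tag{12}$$

*Terms of degree three.* By the same symmetries, only terms with one factor from each of $x,y,z$ contribute to $\mathbb Eu_iu_ju_k$. Therefore

$$\sum_{a\text{ tight}}\mathbb Eh_a(u)=\gamma^3\sum_i\mathbb Ex_iX_i=\gamma^3\sum_iv_i .$$

Every other clause contributes at least $-6\gamma^3$, since $|\mathbb Ex_iy_jz_k|\le1$. There are at most $55\rho M/\gamma^2$ such clauses. Together with (12), this gives

$$\mathbb Ef(u)\ge\frac{\gamma^3}M\sum_iv_i-2500\rho.\tag{13}$$

*Heavy pairs.* Call an ordered pair $(i,k)$ *heavy* if $w_{ik}>\lambda^2d_i$. Let $H_i$ be the sum of $w_{ik}$ over all $k$ for which $(i,k)$ is heavy. Since $H_i\le2d_i$, Eq. (10) gives

$$v_i^2\ge\tfrac12\lambda^2d_iH_i\ge\tfrac14\lambda^2H_i^2 .$$

Suppose at least $\varepsilon M$ tight clauses contained a heavy pair. Then $\sum_iH_i\ge\varepsilon M$, and (13) would give $\mathbb Ef(u)\ge\gamma^3\lambda\varepsilon/2-2500\rho=2500\rho$, contrary to assumption.

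Let $G_0$ consist of the tight clauses containing no heavy pair. It is $\lambda$-spread and has at least $(1-2\varepsilon)M$ members. This proves Proposition 1. ∎

## IV. Witness construction

The construction uses only the parity constraints. In Secs. IV A and IV B, let $\lambda>0$ be arbitrary and let $G$ be a $\lambda$-spread set with $|G|\ge(1-3\varepsilon)M$.

A variable occurring in $G$ has $d_i\ge\lambda^{-2}$. The number of such variables is thus at most

$$n=\min\{N,\,3\lambda^2M\}.\tag{14}$$

Counting ordered pairs inside clauses gives $6|G|\le\sum_in\lambda^2d_i=3\lambda^2nM$. In particular $\lambda^2n\ge1$.

### A. Random sampling

An *arc* is a pair $(a,k)$ with $a\in G$ and $k\in\partial a$. We regard it as an edge joining the other two variables $i,j$ of the clause. Two spin vectors $x,z$ *satisfy* the arc if $x_ix_j=b_az_k$.

Let $e_k$ be the number of clauses of $G$ containing $k$, and define

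$$\psi_k(x)=\sum_{\substack{a\in G\\\partial a=\{i,j,k\}}}b_ax_ix_j,\qquad\phi_k(x)=\frac{e_k-|\psi_k(x)|}2,$$

where each clause through $k$ is counted once. Thus $\phi_k(x)$ counts the violated arcs $(a,k)$ under the best choice of $z_k$, which is the sign of $\psi_k(x)$.

Put $C_1=(180/\varepsilon)^2$ and $q=\min\{1,C_1\lambda^2\ln M\}$. Form a *seed set* $S$ by including each variable of $G$ independently with probability $q$. The arcs $(a,k)$ with $k\in S$ are the *seed arcs*.

**Lemma 1.** *With probability at least $0.7$, all of the following hold:*

*(i) $|S|\le10qn$;*

*(ii) there are at most $30qM$ seed arcs;*

*(iii) for every $x\in\{-1,1\}^N$,*

$$\sum_k\phi_k(x)\le\frac1q\sum_{k\in S}\phi_k(x)+\varepsilon M .$$

*Proof.* By Markov's inequality, (i) and (ii) each fail with probability at most $0.1$. Statement (iii) is trivial for $q=1$, so assume $q<1$.

Let $\xi_k$ indicate the event $k\in S$, and let $s_k$ be independent uniform signs. We use symmetrization and the contraction inequality [19]. The latter states that $\mathbb E\sup_t\big|\sum_ks_k|t_k|\big|\le2\,\mathbb E\sup_t\big|\sum_ks_kt_k\big|$ for any bounded set of vectors $t$. They give

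$$\begin{aligned}\mathbb E\sup_x\Big|\sum_k(\xi_k-q)\phi_k(x)\Big|&\le2\,\mathbb E\sup_x\Big|\sum_ks_k\xi_k\phi_k(x)\Big|\\&\le\mathbb E\Big|\sum_ks_k\xi_ke_k\Big|+2\,\mathbb E\sup_x\Big|\sum_ks_k\xi_k\psi_k(x)\Big|.\end{aligned}\tag{15}$$

Let $A_k$ be the symmetric matrix whose $(i,j)$ entry is the sum of $b_a$ over the clauses of $G$ with $\partial a=\{i,j,k\}$. Then $\psi_k(x)=x^TA_kx/2$. Put $D=\operatorname{diag}(d_i)$ and $B_k=D^{-1/2}A_kD^{-1/2}$. Since $x^TDx=3M$,

$$\sup_x\Big|\sum_ks_k\xi_k\psi_k(x)\Big|\le\frac{3M}2\Big\|\sum_ks_k\xi_kB_k\Big\|.\tag{16}$$

Let $w^G_{ik}$ count the clauses of $G$ containing both $i$ and $k$, with $w^G_{kk}=0$. Row $i$ of $D^{-1}A_k$ has absolute sum at most $w^G_{ik}/d_i\le\lambda^2$. Row $i$ of $\sum_k(D^{-1}A_k)^2$ therefore has absolute sum at most $\lambda^2\sum_kw^G_{ik}/d_i\le2\lambda^2$. These two matrices are similar to the symmetric matrices $B_k$ and $\sum_kB_k^2$. Hence

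$$\|B_k\|\le\lambda^2,\qquad\Big\|\sum_kB_k^2\Big\|\le2\lambda^2 .$$

The matrix Bernstein inequality [20] applies to independent centered symmetric $N\times N$ matrices $Z_k$ with $\|Z_k\|\le R$ and $\|\sum_k\mathbb EZ_k^2\|\le V$. It states that

$$\mathbb E\Big\|\sum_kZ_k\Big\|\le\sqrt{2V\ln(2N)}+\tfrac13R\ln(2N).$$

Take $Z_k=s_k\xi_kB_k$, $R=\lambda^2$ and $V=2q\lambda^2$. As $\ln(2N)\le2\ln M$, the bound is at most $4q/\sqrt{C_1}$. The expectation of (16) is then at most $6qM/\sqrt{C_1}$.

The same estimate bounds the term involving $e_k$ in (15), because $e_k$ equals $\psi_k(1,\dots,1)$ when every $b_a$ is replaced by $1$. So (15) is at most $18qM/\sqrt{C_1}=\varepsilon qM/10$. By Markov's inequality, (iii) fails with probability at most $0.1$. ∎

### B. Focused local search

Once the seed values $z_k$ are fixed, the seed arcs form a multigraph with edge signs $b_az_k$. A cycle is *frustrated* if the product of its signs is $-1$. Two parallel edges count as a cycle.

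**Lemma 2.** *Let $\ell=C_2\ln M$, where $C_2$ is a sufficiently large absolute constant. In a signed multigraph with at most $3M$ edges, one can find in polynomial time either a frustrated cycle of length at most $\ell$, or spins violating at most a fraction $\varepsilon$ of the edges.*

*Proof.* Start a breadth-first search at a nonisolated vertex. Let $m_r$ count the edges inside the ball of radius $r$, and stop at the first $r\ge1$ with $m_{r+1}\le(1+\varepsilon)m_r$. Then $r\le1+\ln(3M)/\ln(1+\varepsilon)$, and at most $\varepsilon m_r$ edges leave the ball.

Assign spins in the ball so as to satisfy the search tree. A violated edge inside the ball closes a frustrated cycle of length at most $2r+1\le\ell$. If there is no such edge, remove the ball and repeat. If no frustrated cycle ever appears, only edges leaving balls can be violated, and these form at most a fraction $\varepsilon$ of all edges. ∎

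Let $(a_1,k_1),\dots,(a_r,k_r)$ be a cycle of seed arcs. Each vertex of the cycle is an endpoint of two of its edges, so $\prod_sh_{a_s}(\sigma)=\prod_sb_{a_s}\sigma_{k_s}$ identically in $\sigma$. This remains true when seeds also occur as vertices of the cycle. The parity constraints of these clauses therefore imply

$$\prod_{s=1}^rb_{a_s}\sigma_{k_s}=1,\tag{17}$$

which involves only seed spins. The cycle is frustrated under $z$ exactly when $z$ violates (17).

The search runs as follows.

0. Draw $S$, and abort if (i) or (ii) of Lemma 1 fails. Start with an empty system $\mathcal L$ of parity equations on the seed spins.
1. Find a solution $z$ of $\mathcal L$ by Gaussian elimination. If there is none, stop and output the clauses of all cycles chosen so far in step 4.
2. Give all seed arcs the signs $b_az_k$. Apply Lemma 2 repeatedly, deleting each frustrated cycle found, until it returns spins $x$ or at least $\varepsilon qM$ arcs have been deleted.
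3. If spins $x$ were returned, stop and output the configuration $\tau_k=\operatorname{sign}\psi_k(x)$, breaking ties arbitrarily.
4. Otherwise choose one of the deleted cycles uniformly at random and add its equation (17) to $\mathcal L$. Restore the deleted arcs and return to step 1.

Each new equation is violated by a solution of the earlier ones. It therefore lowers the dimension of the solution space over $\mathbb F_2$ or makes that space empty. At most $|S|+1$ cycles are chosen. Thus an output in step 1 is a contradictory subformula whose size is at most

$$(10qn+1)\ell\le K:=C_3\lambda^2n\ln^2M,\tag{18}$$

where $C_3$ is an absolute constant and we used $\lambda^2n\ge1$.

Now suppose that (iii) holds and the search stops in step 3. Fewer than $\varepsilon qM$ seed arcs were deleted, and $x,z$ violate at most $30\varepsilon qM$ of the others. Hence $\sum_{k\in S}\phi_k(x)\le31\varepsilon qM$. By (iii), the pair $x,\tau$ violates at most $32\varepsilon M$ arcs in all of $G$.

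At least $(1-35\varepsilon)M>0.96M$ clauses therefore have all three of their arcs satisfied. For each of them,

$$\tau_i\tau_j\tau_k=(b_ax_jx_k)(b_ax_ix_k)(b_ax_ix_j)=b_a .$$

So the single configuration $\tau$ satisfies at least $0.96M$ parity constraints.

### C. A lower bound on the XORSAT energy

**Proposition 2.** *Suppose we are given a $\lambda$-spread set $G_0$ of at least $(1-2\varepsilon)M$ clauses. With probability at least $0.92$, a randomized polynomial-time algorithm finds either a configuration satisfying at least $0.96M$ parity constraints, or at least $\varepsilon M/K$ disjoint contradictory subformulas.*

*Proof.* Start with $G=G_0$ and run the search repeatedly with fresh seeds. When it returns a contradictory subformula, record the subformula and remove its clauses from $G$. Stop when a configuration of the required quality appears, or when more than $\varepsilon M$ clauses have been removed. In the latter case, (18) gives the stated number of subformulas.

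Before every run, $G$ is $\lambda$-spread and has at least $(1-3\varepsilon)M$ clauses. So each run removes a clause or finds the configuration with probability at least $0.7$. The expected number of runs is at most $M/0.7$, and $20M$ runs suffice with probability at least $0.92$. ∎

*Proof of Theorem 1.* For small $c$ and large $M$, the value (1) lies in the range of Proposition 1. If $U\le-5\rho M$, the empty family is already a witness as in (b).

Otherwise apply Proposition 1. Unless it gives (a), we obtain (5) and a set $G_0$, to which we apply Proposition 2. A configuration satisfying $0.96M$ parity constraints gives (a). The remaining outcome is a family of $t\ge\varepsilon M/K$ disjoint contradictory subformulas.

By (5), $U+5\rho M\le57\rho M/\gamma$. Thus (b) holds provided $57\rho K/\gamma\le\varepsilon$. Since $\lambda=O(\rho\ln^3M)$, Eqs. (14) and (18) give

$$\rho K/\gamma=O\!\left(\min\{\rho^3N\ln^9M,\ \rho^5M\ln^{15}M\}\right).\tag{19}$$

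For the value (1), either the first term in the minimum equals $c^3$ or the second equals $c^5$. A sufficiently small $c$ completes the proof. ∎

### D. Larger gains and nearly satisfiable 3-XORSAT

With more time, we can wait for a run that happens to avoid all violated parity constraints, as in information-set decoding [21].

**Theorem 2.** *For a satisfiable E3-SAT formula with $M$ sufficiently large and any $0<\rho\le1/8$, a configuration satisfying at least $(7/8+\rho)M$ clauses can be found, with probability at least $0.9$, in time*

$$\exp[O(\rho^3N\ln^9M)]\operatorname{poly}(M).$$

*Proof.* Theorem 1 covers $\rho<1/M$, and exhaustive search covers $\rho>c_0/\ln^3M$. In the remaining range, let $\sigma^*$ be a satisfying configuration. By (3) we have $U\ge0$, so Proposition 1 applies. We may assume that it yields (5) and $G_0$. Then $\sigma^*$ violates at most $\nu M$ parity constraints, where $\nu=56\rho/\gamma$. Call the arcs of these clauses *noisy*.

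Run the search on $G_0$. With probability at least $0.6$, the seed set satisfies (i)–(iii) and there are at most $30q\nu M$ noisy seed arcs. Fix such a seed set.

Step 4 chooses among at least $\varepsilon qM/\ell$ cycles that share no arcs. Conditional on the past, it therefore meets a noisy arc with probability at most $30\nu\ell/\varepsilon\le1/2$. Since $(|S|+1)\ell\le K$, it never meets one with probability at least $\exp(-60\nu K/\varepsilon)$.

In that event $\sigma^*$ always satisfies $\mathcal L$. The search must then stop in step 3, with at least $0.96M$ clauses satisfied. By (19), $\nu K=O(\rho^3N\ln^9M)$, and repetition proves the theorem. ∎

For parity systems, the next result interpolates, up to logarithms, between the constant gain of Gaussian elimination and the gain $\tilde\Omega(N^{-1/2})$ of [8].

**Theorem 3.** *Consider $M$ parity constraints, each on three distinct variables out of $N$, with $M$ sufficiently large. Suppose we are given $0<\beta\le10^{-5}$ such that some configuration violates at most $\beta M$ of them. With probability at least $0.9$, a randomized polynomial-time algorithm satisfies a fraction*

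$$\frac12+\Omega\!\left(\min\Big\{1,\frac1{\sqrt{\beta N}\,\ln M}\Big\}\right).$$

*Proof.* Put $\lambda^2=\min\{1,\varepsilon/(2C_3\beta N\ln^2M)\}$. Define $w_{ik}$, heavy pairs and $A_k$ as before, now using all the constraints.

If fewer than $\varepsilon M$ constraints contain a heavy pair, apply Proposition 2 to the others. There cannot be $\varepsilon M/K\ge2\beta M$ disjoint contradictory subformulas. So we obtain a configuration satisfying $0.96M$ constraints.

Otherwise let $\sigma^*$ be the promised configuration. We have $\sigma_i^*\sigma_k^*(A_k\sigma^*)_i=\sum_{a:\,i,k\in\partial a}h_a(\sigma^*)$ for $i\ne k$, and each constraint contains six ordered pairs. Hence

$$\sum_{(i,k)\text{ heavy}}|(A_k\sigma^*)_i|\ge(\varepsilon-12\beta)M\ge\varepsilon M/2 .$$

We now follow [8]. Consider the symmetric trilinear form $T(x,y,z)=\sum_kz_kx^TA_ky$, for which $T(\sigma,\sigma,\sigma)=6\sum_ah_a(\sigma)$. Let $z$ consist of independent uniform signs. Khintchine's inequality states that $\mathbb E|\sum_kz_kt_k|\ge(\sum_kt_k^2/2)^{1/2}$. Each $i$ has at most $2/\lambda^2$ heavy partners, so Cauchy-Schwarz gives

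$$\mathbb E_z\max_{x,y\in\{-1,1\}^N}T(x,y,z)\ge\sum_i\mathbb E_z\Big|\sum_kz_k(A_k\sigma^*)_i\Big|\ge\frac{\lambda\varepsilon M}4 .$$

The maximum never exceeds $6M$, so it is $\Omega(\lambda M)$ with probability $\Omega(\lambda)$. The Alon-Naor algorithm approximates the maximum of a bilinear form over signs within a constant factor in polynomial time [22]. After $O(1/\lambda)$ trials we thus obtain sign vectors with $T(x,y,z)=\Omega(\lambda M)$.

Put $u=(s_1x+s_2y+s_3z)/3$. Over the eight choices of signs $s_1,s_2,s_3$, the average of $s_1s_2s_3T(u,u,u)$ is $\frac29T(x,y,z)$. Since $T(u,u,u)$ is odd in $u$, one choice has $T(u,u,u)=\Omega(\lambda M)$. This polynomial is multilinear, so we can round the coordinates of $u$ to signs one at a time without decreasing it. ∎

## V. Conclusion and discussions

We have shown that FKO witnesses, with a semidefinite bound in place of the eigenvalue bound, require no randomness in the formula. Every large E3-SAT formula whose optimum is below $7/8+\rho$, with $\rho$ as in (1), has such a witness, and it can be constructed in randomized polynomial time.

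The exponent $1/3$ comes from a simple balance. Up to logarithms, if neither rounding gains $\rho$, then a solution violates at most a fraction $\rho$ of the parity constraints, while contradictions need only $\rho^2N$ clauses. The argument closes when the product $\rho^3N$ is small.

Random formulas limit what can be expected. By Hoeffding's inequality and a union bound, a random formula of density $\alpha$ has optimum at most $7/8+\alpha^{-1/2}$ with high probability. If Theorem 1 held with gain $N^{-1/4+\delta}$ or $M^{-1/6+\delta}$ for a small fixed $\delta>0$, it would therefore refute random formulas of density $N^{1/2-\delta}$ in polynomial time. This would break the spectral threshold by a polynomial factor.

The theorem as proved constructs FKO witnesses for random formulas from density $CN^{2/3}\ln^6N$ on. It does not improve on spectral refutation of random formulas, and it does not explain the empirical exponent $0.59$ reported in [4] for a different search rule. We have not optimized the constants or the logarithms. The main question we leave open is whether the worst-case exponent can be lowered from $1/3$ to $1/4$.

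## References

[1] U. Feige and E. Ofek, Theory of Computing **3**, 25 (2007).

[2] U. Feige, J. H. Kim, and E. Ofek, in *Proc. FOCS* (2006), p. 497.

[3] V. Guruswami, P. K. Kothari, and P. Manohar, in *Proc. STOC* (2022), p. 678.

[4] L.-L. Wu, H.-J. Zhou, M. Alava, E. Aurell, and P. Orponen, *Witness of unsatisfiability for a random 3-satisfiability formula*, arXiv:1303.2413.

[5] J. Håstad, J. ACM **48**, 798 (2001).

[6] J. Håstad and S. Venkatesh, Random Struct. Algorithms **25**, 117 (2004).

[7] J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan, *New SDP roundings and certifiable approximation for cubic optimization*, arXiv:2310.00393, Theorem 1.3.

[8] S. Khot and A. Naor, SIAM J. Comput. **38**, 1448 (2008).

[9] U. Feige, in *Proc. STOC* (2002), p. 534.

[10] M. Charikar and A. Wirth, in *Proc. FOCS* (2004), p. 54.

[11] B. Barak *et al.*, *Beating the random assignment on constraint satisfaction problems of bounded degree*, arXiv:1505.03424.

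[12] N. Alon and U. Feige, in *Proc. SODA* (2009), p. 346.

[13] K. Bangachev, *A short note on algorithms for the noisy k-XOR problem*, arXiv:2610.27147.

[14] S. Arora, D. Karger, and M. Karpinski, J. Comput. Syst. Sci. **58**, 193 (1999).

[15] T. Leighton and S. Rao, J. ACM **46**, 787 (1999).

[16] V. Guruswami, J.-T. Hsieh, P. K. Kothari, and P. Manohar, in *Proc. FOCS* (2023), p. 307.

[17] A. Bhangale, S. Khot, and D. Minzer, *On approximability of satisfiable k-CSPs: V*, in *Proc. STOC* (2025).

[18] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chap. 5.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Lemma 6.3 and Theorem 4.12.

[20] J. A. Tropp, Found. Trends Mach. Learn. **8**, 1 (2015), Theorem 6.1.1.

[21] E. Prange, IRE Trans. Inf. Theory **8**, 5 (1962).

[22] N. Alon and A. Naor, SIAM J. Comput. **35**, 787 (2006).
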